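# On strict monotonicity, globally uniquely solvable, and P properties of randomly rotated transformations in semidefinite linear complementarity problems

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

For a linear transformation $L$ on the space $\mathcal S^n$ of real symmetric matrices, *strict monotonicity* $\Rightarrow \mathbf P_2\Rightarrow\mathbf{GUS}\Rightarrow\mathbf P$. Gowda, Song, and Ravindran showed that these properties coincide for self-adjoint $L$, but not for all normal $L$. We ask what happens for a typical conjugate $ULU^T$, where $U$ is a Haar distributed orthogonal transformation of $\mathcal S^n$ and $n$ is large. Suppose that $L$ has bounded condition number and fails to be monotone by a fixed fraction of its norm. We prove that $ULU^T$ then has the **GUS**-property with probability at most $e^{-cn^2}$, and that the order $n^2$ is sharp. In contrast, a bounded perturbation of the identity of rank at most $cn^2$ typically has the **P**-property, provided its resolvent is uniformly bounded on the nonpositive real axis. We also show that the analog of the first result is false for standard linear complementarity problems.

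## 1. INTRODUCTION

Let $L$ be a linear transformation on $\mathcal S^n$ and let $Q\in\mathcal S^n$. The *semidefinite linear complementarity problem* SDLCP$(L,Q)$ asks for a matrix $X$ with

$$X\succeq0,\qquad L(X)+Q\succeq0,\qquad \operatorname{trace}\big(X(L(X)+Q)\big)=0 .$$

Following Gowda and Song [5], we say that $L$

(a) is *strictly monotone* if $\operatorname{trace}(XL(X))>0$ whenever $X\ne0$;

(b) has the **GUS**-*property* if every SDLCP$(L,Q)$ has exactly one solution;

(c) has the **P**-*property* if $XL(X)=L(X)X\preceq0$ forces $X=0$;

(d) has the $\mathbf P_2$-*property* if $X,Y\succeq0$ and $(X-Y)L(X-Y)(X+Y)\preceq0$ force $X=Y$.

By [5] and [12],

$$\text{strict monotonicity}\Rightarrow\mathbf P_2\Rightarrow\mathbf{GUS}\Rightarrow\mathbf P. \tag{1}$$

Gowda, Song, and Ravindran [6] reversed these implications for self-adjoint transformations and for normal Lyapunov and Stein transformations. They also exhibited a normal transformation of the form $M_A(X):=AXA^T$ which has the $\mathbf P_2$-property and is not monotone. The theory was later extended to Euclidean Jordan algebras [8], and Gowda and Sznajder [7] studied how **P** and **GUS** behave under automorphisms of the algebra and of its cone.

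Self-adjointness, normality, and strict monotonicity do not involve the cone. They are preserved when $L$ is replaced by

$$L_U:=ULU^T$$

for *any* orthogonal transformation $U$ of the Euclidean space $\mathcal S^n$, not only for those of the form $X\mapsto QXQ^T$. The other three properties in (1) can depend on $U$. For a normal $L$, the $L_U$ are exactly the normal transformations with the same eigenvalues as $L$. So it is natural to ask whether the example in [6] is typical for its spectrum. More generally, *which implications in (1) can be reversed for most $U$?* We have not found this question in the literature.

We obtain the following answers for large $n$.

First, *if $L$ has bounded condition number and fails to be monotone by a fixed fraction of its norm, then $L_U$ has the **GUS**-property with probability at most $e^{-cn^2}$* (Theorem 8, which needs less than a bounded condition number). Thus, for well-conditioned transformations away from the boundary of monotonicity, the first two implications in (1) are reversible for all but an exponentially small proportion of the $U$. No symmetry or normality is assumed, and a single negative direction is enough.

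Second, *the last implication in (1) is not typically reversible.* By [6, Theorem 1], a **P**-transformation has no eigenvalue in $(-\infty,0]$. For bounded perturbations of the identity of rank at most $cn^2$, a uniform version of this necessary condition is typically sufficient (Theorem 10).

For instance, rotate a random two-dimensional subspace of $\mathcal S^n$ through a fixed angle $\theta\in(\pi/2,\pi)$, and fix its orthogonal complement. With probability tending to one, this transformation has the **P**-property but not the **GUS**-property. In the standard LCP, the same construction typically does give global unique solvability for all $\theta<2\arctan(\pi/2)\approx115^\circ$.

The proof of Theorem 8 has two parts. In Section 4 we show that a random pair of matrices at a fixed obtuse angle is close to a pair $(D,-WDW)$ with $W\succ0$. For this we run a random walk on an orbit of the general linear group. The idea of approximating a Gaussian vector by a martingale confined to a variety is taken from Klartag [9]. There the drift vanishes because the variety is complex, and Remark 3.5 of [9] describes the difficulty for real varieties. Here a parity argument removes the drift. In Section 5 we pass from an approximate pair to an exact one, using a penalized minimization in the manner of Ekeland [3] and a covering argument in the manner of Gordon [4].

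## 2. PRELIMINARIES

For real $n\times n$ matrices we put

$$\tau(A):=\tfrac1n\operatorname{trace}(A),\qquad\langle A,B\rangle:=\tau(AB^T),\qquad|A|:=\langle A,A\rangle^{1/2}.$$

The factor $1/n$ has no effect on adjoints or on orthogonality. Operator norms are written $\|\cdot\|$, and $\operatorname{Tr}$ is the trace of a linear transformation. We let $N:=n(n+1)/2$ and $\mathcal V:=\mathcal S^n\times\mathcal S^n$, so that $\dim\mathcal V=n^2+n$. The letter $U$ denotes a Haar distributed orthogonal transformation of $\mathcal S^n$. "With high probability" (w.h.p.) means with probability tending to one as $n\to\infty$. We usually suppress the index $n$.

A *GOE matrix* is $\sqrt2/n$ times a standard Gaussian vector of $\mathcal S^n$. A *Gaussian pair* $g=(G,H)\in\mathcal V$ consists of two independent GOE matrices. We use the following standard facts [1], [10], [13].

**(F1)** The empirical eigenvalue distribution of a GOE matrix $G$ converges in probability to the semicircle law on $[-2,2]$, whose density is at most $1/\pi$. The extreme eigenvalues converge to $\pm2$, and each moment of $\|G\|$ is bounded in $n$. For a fixed matrix $A$, $\mathbb E[GAG]=\tau(A)I+A^T/n$.

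**(F2)** Let $\xi=\Lambda g$, where $\Lambda:\mathcal V\to R^{n\times n}$ is linear and $\|\Lambda\|\le\sigma$. Then $\mathbb E\|\xi\|\le3\sigma$, and $\|\xi\|\le3\sigma$ w.h.p., uniformly in $\Lambda$. (Adding an independent Gaussian matrix to $\xi$ produces a matrix with independent entries of variance $2\sigma^2/n$, whose expected norm is at most $2\sqrt2\sigma$. Now use Jensen's inequality and Gaussian concentration.)

**(F3)** The variable $\langle g,v\rangle$ has variance $2|v|^2/n^2$. A quadratic form $\langle g,Mg\rangle$ has mean $2\operatorname{Tr}M/n^2$ and variance at most $16\|M\|^2/n^2$.

**(F4)** Let $V$ be Haar distributed on the orthogonal group of a Euclidean space of dimension $d\ge3$, and let $|z|,|z'|\le1$. A $1$-Lipschitz function of $(Vz,Vz')$ differs from its mean by more than $\eta$ with probability at most $2e^{-c\eta^2d}$, where $c>0$ is absolute. Also, $\mathbb E\langle MVz,Vz'\rangle=\langle z,z'\rangle\operatorname{Tr}M/d$.

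**(F5)** (Sudakov) If $\mathcal N\subseteq\mathcal V$ contains $k$ points at mutual distances at least $\kappa$, then $\kappa\sqrt{\log k}\le Cn\,\mathbb E\sup_{\nu\in\mathcal N}\langle\nu,g\rangle$, where $C$ is absolute.

**(F6)** Let $(x,y)\in\mathcal V$ be deterministic, and let $X,Y$ be fixed linear combinations of independent GOE matrices. If the Gram matrices of $(x,y)$ and $(X,Y)$ have the same positive definite limit, then $U$ can be coupled with $(X,Y)$ so that $|(Ux,Uy)-(X,Y)|\to0$ in probability. (The Gram–Schmidt process turns $(X,Y)$ into a uniformly distributed orthonormal pair.)

The sets of transformations with the properties (a)–(d) are semialgebraic, hence measurable.

## 3. REVERSING PAIRS

We call $(D,E)\in\mathcal V$ a *reversing pair* if $E=-WDW$ for some $W\succ0$. The next lemma uses a scaling familiar from interior-point methods [11].

**LEMMA 1.** *Let $L$ have the **GUS**-property. Then $(D,L(D))$ is a reversing pair only for $D=0$. Moreover, $\langle L(J),J\rangle\ge0$ for $J:=\operatorname{diag}(1,0,\dots,0)$.*

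*Proof.* Suppose $L(D)=-WDW$. Write $W^{1/2}DW^{1/2}=Z_+-Z_-$ with $Z_\pm\succeq0$ and $Z_+Z_-=0$, and put

$$X_\pm:=W^{-1/2}Z_\pm W^{-1/2},\qquad Y_\pm:=W^{1/2}Z_\mp W^{1/2}.$$

These matrices are positive semidefinite, and $X_\pm Y_\pm=0$. Also $X_+-X_-=D$ and $Y_+-Y_-=L(D)$. Hence both $X_+$ and $X_-$ solve SDLCP$(L,Y_+-L(X_+))$, and so $D=0$.

Consequently $\det(L+M_W)\neq0$ on the connected set $\{W\succ0\}$. Taking for $W$ a large multiple of $I$ shows that this determinant is positive. Now let $W=\operatorname{diag}(\varepsilon,\varepsilon^{-2},\dots,\varepsilon^{-2})$ with $0<\varepsilon<1$. In the standard orthonormal basis of $\mathcal S^n$, $M_W$ is diagonal. Its entry at $J$ is $\varepsilon^2$, and its other entries are at least $1/\varepsilon$. Divide $\det(L+M_W)$ by the product of these other entries and let $\varepsilon\to0$. The limit is $\langle L(J),J\rangle/|J|^2$. $\square$

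An invertible matrix $Q$ acts on $p=(D,E)\in\mathcal V$ by

$$Q\cdot p:=(QDQ^T,\;Q^{-T}EQ^{-1}).$$

This action preserves reversing pairs, with $W$ replaced by $Q^{-T}WQ^{-1}$. Its derivative at $Q=I$ is the map $T_p:R^{n\times n}\to\mathcal V$ given by

$$T_p\xi=(\xi D+D\xi^T,\;-\xi^TE-E\xi).$$

It is linear in $p$, and $|T_p\xi|\le2\|\xi\|\,|p|$. Let $T_p^*$ be its adjoint and put $\Delta_p:=T_p^*T_p$. Direct computation gives

$$T_p^*(G,H)=2(GD-EH),\qquad\Delta_p\xi=2(\xi D^2+D\xi^TD+E\xi^TE+E^2\xi), \tag{2}$$

as well as $\|\Delta_p\|\le4(\|D\|^2+\|E\|^2)$ and $\operatorname{Tr}\Delta_p\le4n^2|p|^2$.

**DEFINITION 2.** For $C>0$, $\mathcal K(C)$ is the set of reversing pairs $p$ with $|p|\le C$ and $\det\Delta_p\ge e^{-Cn^2}$.

The determinant in this definition changes slowly along an orbit.

**LEMMA 3.** *For all $p$ and $\xi$, $\ \det\Delta_{e^\xi\cdot p}\ge e^{-4n\|\xi\|}\det\Delta_p$.*

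*Proof.* Let $\Phi$ be the linear map $p\mapsto e^\xi\cdot p$. Then $\|\Phi\|\le e^{2\|\xi\|}$. Its two diagonal blocks are inverse adjoints of each other, so $\det\Phi=1$. Since $\dim\mathcal V=n^2+n$, the product of the $n^2$ smallest singular values of $\Phi$ is at least $e^{-2n\|\xi\|}$. Thus $\Phi$ multiplies $n^2$-dimensional volumes by at least this factor. Now

$$T_{\Phi p}(e^\xi\zeta e^{-\xi})=\Phi T_p\zeta\qquad(\zeta\in R^{n\times n}),$$

and $\zeta\mapsto e^\xi\zeta e^{-\xi}$ has determinant one. As $T_p$ multiplies volumes by $(\det\Delta_p)^{1/2}$, the result follows. $\square$

For $0<\lambda<1$ and a positive integer $m$, define a polynomial $\varphi$ and an approximate inverse of $T_p$ by

$$\varphi(u):=\frac{1-(1-u/(m\lambda))^m}{u},\qquad\Lambda_p:=\varphi(\Delta_p)T_p^*. \tag{3}$$

**LEMMA 4.** *Suppose $\|\Delta_p\|\le m\lambda$. Then $\|\Lambda_p\|\le\lambda^{-1/2}$ and $\|I-T_p\Lambda_p\|\le1$. If also $p\in\mathcal K(C)$, then*

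$$\mathbb E|g-T_p\Lambda_pg|^2\le\omega_C(\lambda)+2/n,$$

*where $\omega_C(\lambda)>0$ depends only on $C$ and $\lambda$, and tends to zero as $\lambda\to0$.*

*Proof.* On $[0,m\lambda]$ we have $0\le1-u\varphi(u)\le e^{-u/\lambda}$ and $0\le\varphi(u)\le1/\lambda$. Hence $u\varphi(u)^2\le1/\lambda$, which bounds $\|\Lambda_p\|$. Let $u_1,\dots,u_{n^2}$ be the eigenvalues of $\Delta_p$. The self-adjoint map $I-T_p\Lambda_p$ has the eigenvalues $1-u_i\varphi(u_i)$, together with $n$ further eigenvalues equal to one. So its norm is at most one.

If $p\in\mathcal K(C)$ and exactly $k$ of the $u_i$ are below $\sqrt\lambda$, then

$$-Cn^2\le\sum_i\log u_i\le\tfrac k2\log\lambda+4C^2n^2 .$$

By (F3), we may take $\omega_C(\lambda):=4(C+4C^2)/\log(1/\lambda)+2e^{-2/\sqrt\lambda}$. $\square$

It follows that few vectors are almost normal to the orbit at a point of $\mathcal K(C)$.

**COROLLARY 5.** *Fix $C$ and $\kappa>0$. Let $p_n\in\mathcal K(C)$ and $0<\eta_n\to0$. Then*

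$$\mathcal N(p_n,\eta_n):=\{\nu\in\mathcal V:\ |\nu|\le2,\ \ |\langle\nu,T_{p_n}\xi\rangle|\le\eta_n\|\xi\|\text{ for all }\xi\}$$

*has a $\kappa$-net with $e^{o(n^2)}$ points.*

*Proof.* Take $m\ge\|\Delta_{p_n}\|/\lambda$. Every $\nu$ in the set satisfies

$$\langle\nu,g\rangle\le2|g-T_{p_n}\Lambda_{p_n}g|+\eta_n\|\Lambda_{p_n}g\|.$$

By Lemma 4 and (F2), the expectation of the right-hand side is at most $2(\omega_C(\lambda)+2/n)^{1/2}+3\eta_n\lambda^{-1/2}$. Letting $n\to\infty$ and then $\lambda\to0$ gives $\mathbb E\sup_\nu\langle\nu,g\rangle\to0$. Apply (F5) to a maximal $\kappa$-separated subset. $\square$

## 4. RANDOM PAIRS AT AN OBTUSE ANGLE

A sequence of random pairs $p=(D,E)$ is called *balanced* if $\|D\|,\|E\|\le R$ w.h.p. for some constant $R$, and $\tau(w)\to0$ in probability for every word $w$ of odd length in $D$ and $E$.

Part (ii) of the next lemma says that our random walk has no drift in the limit. The first step of the proof is a special case of asymptotic freeness [1], [14].

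**LEMMA 6.** *Let $p$ be balanced with constant $R$. Let $q\in\mathcal V$ be random, with both components bounded in operator norm by a constant w.h.p. Let $g=(G,H)$ be a Gaussian pair independent of $(p,q)$. Fix $\lambda\in(0,1)$ and $m\ge8R^2/\lambda$, and put $\xi:=\Lambda_pg$. Then*

*(i) $e^{h\xi}\cdot p$ is balanced for every fixed $h>0$;*

*(ii) $\langle q,p''\rangle\to0$ in probability, where $p''$ is the second derivative of $h\mapsto e^{h\xi}\cdot p$ at zero.*

*Proof.* After setting $(p,q)=0$ on an event of vanishing probability, we may assume that the bounds on $p$ and $q$ always hold.

We first show, by induction on the length, that $\tau$ of every odd word in $D,E,G,H$ tends to zero in probability. This holds by assumption if neither $G$ nor $H$ occurs. Otherwise, by cyclicity and symmetry, we may write the word as $Gw$. Gaussian integration by parts gives

$$\mathbb E[\tau(Gw)\mid p]=\sum_{w=w_1Gw_2}\mathbb E\Big[\tau(w_1)\tau(w_2)+\tfrac1n\tau(w_1w_2^T)\,\Big|\,p\Big].$$

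In each term, one of $w_1,w_2$ is a shorter odd word. All moments of these traces are bounded, so the right-hand side tends to zero in $L^1$. By the Gaussian Poincaré inequality, the conditional variance of $\tau(Gw)$ is $O(n^{-2})$. This completes the induction.

Next consider monomials of the following two types, where $w_1,w_2$ are words in $D,E$:

$$w_1Gw_2\ \ (w_1\text{ even},\ w_2\text{ odd}),\qquad w_1Hw_2\ \ (w_1\text{ odd},\ w_2\text{ even}). \tag{4}$$

By (2), $T_p^*g$ is a combination of such monomials, and $\Delta_p$ maps each of them to such a combination. Therefore $\xi$ is a finite combination of monomials (4), with coefficients independent of $n$.

(i) By (F2) and Lemma 4, $\|\xi\|\le3\lambda^{-1/2}$ w.h.p. Hence the components of $e^{h\xi}\cdot p$ are bounded in operator norm w.h.p. Each monomial (4) has even total length. Truncating the exponential series therefore approximates these components in operator norm, to any fixed accuracy, by combinations of odd words in $D,E,G,H$. The first step now gives (i).

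(ii) We have

$$p''=\big(\xi^2D+2\xi D\xi^T+D(\xi^2)^T,\ \ (\xi^2)^TE+2\xi^TE\xi+E\xi^2\big).$$

Expand $\xi^2$, $\xi D\xi^T$, and $\xi^TE\xi$ using (4), and condition on $(p,q)$. Terms containing one $G$ and one $H$ have mean zero. Every other term contains $GwG$ or $HwH$, where in the three cases

$$w=w_2w_1',\qquad w=w_2D(w_2')^T,\qquad w=w_1^TEw_1'.$$

Here $(w_1,w_2)$ and $(w_1',w_2')$ come from monomials of the same type. In each case $w$ is odd, so by (F1) the conditional mean $\tau(w)I+w^T/n$ tends to zero in operator norm, in probability. Thus the conditional mean of $\langle q,p''\rangle$ tends to zero in probability.

Finally, $\langle q,p''\rangle$ is a quadratic form in $g$, bounded in absolute value by a constant times $|\xi|^2\le|g|^2/\lambda$. By (F3), its conditional variance is $O(n^{-2})$. $\square$

**THEOREM 7.** *Let $(x,y)\in\mathcal V$ be a deterministic sequence with*

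$$|x|^2\to a,\qquad|y|^2\to b,\qquad\langle x,y\rangle\to-\mu,\qquad\text{where }0<\mu<\sqrt{ab}.$$

*Then there is a constant $C$ with the following property. For every $\varepsilon>0$ there is $c>0$ such that, for all large $n$,*

$$\mathbb P\big(\operatorname{dist}((Ux,Uy),\mathcal K(C))\ge\varepsilon\big)\le e^{-cn^2}.$$

*Proof.* Put $\rho:=\mu/\sqrt{ab}$, $\ell:=1/\rho-1$, and $C_0:=5+\sqrt{2\ell}$.

*The starting point.* Choose $r_i\in(0,2]$ so that $[-r_i,r_i]$ has semicircle measure $i/n$, and let $d_i:=(-1)^ir_i$ for $1\le i\le n$. By the density bound, $r_i\ge i/n$ and $r_j-r_i\ge(j-i)/n$ for $i<j$. The empirical distribution of the $d_i$ tends to the semicircle law.

Take a GOE matrix $G_0$ and replace its eigenvalues by the $d_i$, matching the two lists in increasing order. Call the result $D_0$. By (F1), $|D_0-G_0|\to0$ in probability. The pair $p_0:=(D_0,-D_0)$ is reversing and balanced.

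In an eigenbasis of $D_0$, the map $T_{p_0}$ sends the matrix unit $e_{ij}$ to $(d_j(e_{ij}+e_{ji}),\,d_i(e_{ij}+e_{ji}))$. Hence

$$\det\Delta_{p_0}=\prod_i8d_i^2\prod_{i<j}4(d_i^2-d_j^2)^2\ge\prod_{k=1}^n(k/n)^{2+4(n-k)}\ge(n!/n^n)^{4n}\ge e^{-4n^2}. \tag{5}$$

*The walk.* Fix $0<\varepsilon<1$ and choose $\lambda$ with $4\ell\,\omega_{C_0}(\lambda)\le\varepsilon^2$. Let $M\ge\ell$ be an integer, to be chosen below independently of $n$, and put $h:=\sqrt{\ell/M}$. Let $g_1,\dots,g_M$ be Gaussian pairs, independent of each other and of $G_0$. Define

$$\xi_k:=\Lambda_{p_{k-1}}g_k,\qquad p_k:=e^{h\xi_k}\cdot p_{k-1},\qquad q_k:=p_k-p_0-h\sum_{j\le k}g_j .$$

At each step the integer $m$ in (3) is chosen as in Lemma 6; it depends on $k$ but not on $n$. By Lemma 6(i), every $p_k$ is a balanced reversing pair. We claim that for each $k\le M$, w.h.p.,

$$p_k\in\mathcal K(C_0)\quad\text{and}\quad|q_k|^2\le k\varepsilon^2/M. \tag{6}$$

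This is clear for $k=0$. Assume it for $k-1$, and write $p,q,g,\xi$ for $p_{k-1},q_{k-1},g_k,\xi_k$. W.h.p. we have $|p|\le C_0$, $|q|\le1$, $|g|\le2$, and $\|\xi\|\le3\lambda^{-1/2}$. The map $p\mapsto e^{h\xi}\cdot p$ is the exponential of a linear map of norm at most $2h\|\xi\|$. Taylor expansion therefore gives

$$|q_k|^2\le|q|^2+2h\langle q,T_p\xi-g\rangle+h^2|T_p\xi-g|^2+h^2\langle q,p''\rangle+C_1h^3 .$$

The constant $C_1$ depends only on $\lambda$ and $C_0$. In particular, it does not depend on $M$, on $m$, or on the operator norms of the components of $p$. We choose $M$ so that $2\ell C_1h\le\varepsilon^2$.

The second term on the right tends to zero in probability by (F3), and the fourth by Lemma 6(ii). By Lemma 4 and (F3), $|T_p\xi-g|^2\le\omega_{C_0}(\lambda)+o(1)$ w.h.p. Thus, w.h.p.,

$$|q_k|^2\le|q|^2+h^2\big(2\omega_{C_0}(\lambda)+C_1h\big)\le|q|^2+\varepsilon^2/M .$$

It follows that $|p_k|\le\sqrt2+\sqrt{2\ell}+1+o(1)\le C_0$ w.h.p. By (5) and Lemma 3, w.h.p.,

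$$\det\Delta_{p_k}\ge\exp(-4n^2-12nMh\lambda^{-1/2})\ge e^{-5n^2}.$$

This proves (6).

*Conclusion.* We have $h\sum_{j\le M}g_j=\sqrt\ell\,(G,H)$ for a Gaussian pair $(G,H)$ independent of $G_0$. By (6), the pair

$$(G_0+\sqrt\ell\,G,\ -G_0+\sqrt\ell\,H)$$

is w.h.p. within $2\varepsilon$ of $\mathcal K(C_0)$. Its law does not depend on $\varepsilon$, so its distance from $\mathcal K(C_0)$ tends to zero in probability.

Multiply its two components by $\sqrt{a\rho}$ and $\sqrt{b\rho}$. The resulting pair has the same limiting Gram matrix as $(x,y)$. This scaling preserves reversing pairs and multiplies the components of $T_p$ by the same two constants, so it maps $\mathcal K(C_0)$ into some $\mathcal K(C)$. By (F6), $\operatorname{dist}((Ux,Uy),\mathcal K(C))\to0$ in probability. This distance is bounded, so its mean tends to zero. It is $1$-Lipschitz in $(Ux,Uy)$, and (F4) completes the proof. $\square$

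## 5. THE GUS-PROPERTY

We now prove the main result.

**THEOREM 8.** *For every $\delta\in(0,1)$ there are $c>0$ and $n_0$ such that the following holds for $n\ge n_0$. Let $L\neq0$ be a linear transformation on $\mathcal S^n$ such that*

*(i) $\langle L(X),X\rangle\le-\delta\|L\|\,|X|^2$ for some $X\ne0$;*

*(ii) $\operatorname{Tr}(L^TL)\ge\delta N\|L\|^2$.*

*Then $L_U$ has the **GUS**-property with probability at most $e^{-cn^2}$.*

Note that (ii) holds whenever $\|L\|\,\|L^{-1}\|\le\delta^{-1/2}$.

*Proof.* Suppose the theorem fails. Then along some sequence $n\to\infty$ there are transformations $L$ with $\|L\|=1$, satisfying (i) and (ii), such that $L_U$ has the **GUS**-property with probability $\pi_n\ge e^{-o(n^2)}$. We pass to subsequences whenever we need a bounded quantity to converge.

*Step 1: an obtuse pair.* Let

$$\operatorname{Tr}L/N\to t,\qquad\operatorname{Tr}(L^TL)/N\to s\ge\delta .$$

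Then $t\ge0$. Indeed, if $t<0$, then by (F4) the event $\langle L_U(J),J\rangle\ge0$ has probability at most $e^{-c'n^2}$ for some $c'>0$. By Lemma 1, this contradicts the lower bound on $\pi_n$.

Choose a unit vector $x_0\in\mathcal S^n$ as in (i), with $\langle Lx_0,x_0\rangle\to-\mu_0\le-\delta$ and $|Lx_0|^2\to b_0\ge\mu_0^2$. Choose also a unit vector $w$ such that

$$\langle Lw,w\rangle\to t,\qquad|Lw|^2\to s,$$

and such that the inner products of $w,Lw$ with $x_0,Lx_0$ tend to zero. By (F4), a random unit vector has these properties in probability, so such a choice exists. Put

$$\beta:=\sqrt{\delta/2},\qquad x:=x_0+\beta w,\qquad y:=Lx .$$

Then $|x|^2\to a:=1+\beta^2$, $|y|^2\to b:=b_0+\beta^2s$, and $\langle x,y\rangle\to-\mu$, where $\mu:=\mu_0-\beta^2t$. Since $0\le t\le1$, we have $0<\mu<\sqrt{ab}$. In addition,

$$\langle x,w\rangle\to\beta,\qquad\langle y,w\rangle\to\beta t,\qquad\langle x,Lw\rangle\to\beta t,\qquad\langle y,Lw\rangle\to\beta s. \tag{7}$$

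*Step 2: fixing the pair.* By Theorem 7, there are a constant $C$ and a sequence $\varepsilon=\varepsilon_n\to0$ such that

$$\mathbb P\big(\operatorname{dist}((Ux,Uy),\mathcal K(C))\ge\varepsilon\big)\le\pi_n/2 .$$

Let $\mathcal G$ be the set of $U$ for which this distance is less than $\varepsilon$ and $L_U$ has the **GUS**-property. Its measure is at least $\pi_n/2$.

Let $\mathcal F:=\operatorname{span}\{x,y\}$, and let $V$ be Haar distributed among the orthogonal transformations that fix $\mathcal F$ pointwise. By Fubini's theorem, there is $U_0$ with $\mathbb P(U_0V\in\mathcal G)\ge\pi_n/2$. Replace $L,x,y,w$ by $L_{U_0},U_0x,U_0y,U_0w$, and change $\mathcal F$ and $V$ accordingly. We now have a point $p^\circ\in\mathcal K(C)$ with

$$|p^\circ-(x,y)|<\varepsilon,$$

and $L_V$ has the **GUS**-property with probability at least $\pi_n/2$. Note that $L_Vx=y$ for every $V$.

*Step 3: fixing the rotation.* Let $\mathcal N:=\mathcal N(p^\circ,9\sqrt\varepsilon)$. Let $\mathcal Z$ consist of the projections onto $\mathcal F^\perp$ of the components of elements of $\mathcal N$. This set does not depend on $V$. By Corollary 5, it has a $\kappa$-net of size $e^{o(n^2)}$ for every fixed $\kappa>0$.

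Apply (F4) in $\mathcal F^\perp$ to $(V^Tz,V^Tz')$, and take a union bound over pairs $z,z'$ in the net. Outside an event of probability $e^{-c_\kappa n^2}$, with $c_\kappa>0$, the quantities

$$\langle L_Vz,z'\rangle-t\langle z,z'\rangle,\qquad|L_V^Tz|^2-s|z|^2,\qquad\langle Vv,z\rangle\quad(v=w,\ Lw,\ L^Tx,\ L^Ty) \tag{8}$$

are $O(\kappa)$ for all $z,z'\in\mathcal Z$ and all large $n$. The exceptional probability is eventually smaller than $\pi_n/2$. Letting $\kappa\to0$ slowly, we can therefore fix $V$ so that $\widetilde L:=L_V$ has the **GUS**-property and *the quantities (8) tend to zero uniformly on $\mathcal Z$.*

*Step 4: a minimization problem.* For $D\in\mathcal S^n$ and $W\succ0$, write $E:=-WDW$ and $p:=(D,E)$, and set

$$\Psi(D,W):=|E-\widetilde LD|+|p-p^\circ|^2+\gamma\log\operatorname{trace}(W+W^{-1}).$$

Choose $\gamma\in(0,\varepsilon]$ so that the last term is at most $\varepsilon$ at some $(D,W)$ representing $p^\circ$. At that point $\Psi\le3\varepsilon$, because $\widetilde Lx=y$.

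The three terms of $\Psi$ are nonnegative, and its sublevel sets are compact subsets of $\mathcal S^n\times\{W\succ0\}$. So $\Psi$ has a minimizer $(D,W)$, and there $|p-p^\circ|\le\sqrt{3\varepsilon}$. In particular, $D\ne0$ for large $n$. By Lemma 1, $E\ne\widetilde LD$, so $\Psi$ is differentiable at the minimizer. Put

$$r:=\frac{E-\widetilde LD}{|E-\widetilde LD|},\qquad\nu=(\nu_1,\nu_2):=(-\widetilde L^Tr,\ r)+2(p-p^\circ).$$

This $\nu$ is the gradient, with respect to $p$, of the first two terms of $\Psi$. We have $|\nu|\le2$ for large $n$, and

$$|\nu_2|\to1,\qquad|\nu_1+\widetilde L^T\nu_2|\to0. \tag{9}$$

Varying $D$ with $W$ fixed gives $\nu_1=W\nu_2W$. Hence

$$\langle\nu_1,\nu_2\rangle\ge0,\qquad\langle\nu_1,D\rangle+\langle\nu_2,E\rangle=0. \tag{10}$$

Next vary $(D,W)$ by the action of $e^{u\xi}$. The derivative of $\log\operatorname{trace}(W+W^{-1})$ at $u=0$ is at most $2\|\xi\|$ in absolute value. Therefore

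$$|\langle\nu,T_p\xi\rangle|\le2\varepsilon\|\xi\|\qquad\text{for all }\xi. \tag{11}$$

Since $|T_p\xi-T_{p^\circ}\xi|\le2\sqrt{3\varepsilon}\,\|\xi\|$, this shows that $\nu\in\mathcal N$. Taking $\xi=I$ in (11) gives $\langle\nu_1,D\rangle-\langle\nu_2,E\rangle\to0$. Together with (10), we obtain

$$\langle\nu_1,x\rangle\to0,\qquad\langle\nu_2,y\rangle\to0. \tag{12}$$

*Step 5: the contradiction.* Write $\nu_i=f_i+z_i$ with $f_i\in\mathcal F$ and $z_i\in\mathcal Z$. By (12), along a subsequence there are real constants $\alpha_1,\alpha_2$ such that

$$f_1=\alpha_1(\mu x+ay)+o(1),\qquad f_2=\alpha_2(bx+\mu y)+o(1).$$

Pairing the vector $\nu_1+\widetilde L^T\nu_2$ in (9) with $Vw$ gives $\langle\nu_1,Vw\rangle+\langle\nu_2,VLw\rangle\to0$. By (8), the $z_i$ contribute $o(1)$. Since $V$ fixes $\mathcal F$, (7) yields

$$\alpha_1(\mu+at)+\alpha_2(bt+\mu s)=0 .$$

Both coefficients are positive. So either $\alpha_1\alpha_2<0$, or $\alpha_1=\alpha_2=0$. Moreover,

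$$\langle f_1,f_2\rangle\to\alpha_1\alpha_2\,\mu(ab-\mu^2). \tag{13}$$

Now pair $\nu_1+\widetilde L^T\nu_2$ with $z_2$ and with $z_1$. By (8), $\langle\widetilde L^Tf_2,z_i\rangle=\langle VL^Tf_2,z_i\rangle\to0$, and so

$$\langle z_1,z_2\rangle=-t|z_2|^2+o(1),\qquad|z_1|^2=-t\langle z_1,z_2\rangle+o(1). \tag{14}$$

By (10), $\langle f_1,f_2\rangle+\langle z_1,z_2\rangle\ge0$. By (13) and (14), each of these two terms has a nonpositive upper limit. Hence both tend to zero. It follows that $\alpha_1=\alpha_2=0$ and $|z_1|\to0$. Thus $|\nu_1|\to0$ and $|f_2|\to0$.

From (9) we now get $|z_2|\to1$ and $|\widetilde L^Tz_2|\to0$. But (8) gives $|\widetilde L^Tz_2|^2\to s>0$, a contradiction. $\square$

**COROLLARY 9.** *For every $\delta\in(0,1)$ there are $c>0$ and $n_0$ such that the following holds for $n\ge n_0$. Suppose that $L$ is invertible, $\|L\|\,\|L^{-1}\|\le1/\delta$, and the least eigenvalue of $(L+L^T)/2$ does not lie in $(-\delta\|L\|,0]$. Then, with probability at least $1-e^{-cn^2}$, strict monotonicity, $\mathbf P_2$, and **GUS** are equivalent for $L_U$.*

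*Proof.* If the least eigenvalue is positive, then all three properties hold for every $U$, by (1). Otherwise, apply Theorem 8 with $\delta^2$ in place of $\delta$. By (1), all three properties fail outside the exceptional event. $\square$

**Example.** Let $n$ be even, and let $A$ be block diagonal with every block equal to the matrix

$$\begin{bmatrix}1&2\\-2&1\end{bmatrix}$$

used in [6]. Since $A$ is positive definite, $M_A$ has the $\mathbf P_2$-property [6, Corollary 6]. The transformation $M_A/5$ is orthogonal, and $\langle M_A(X),X\rangle=-3|X|^2$ for $X=\operatorname{diag}(1,-1,0,\dots,0)$. By Theorem 8, for large $n$, at most a proportion $e^{-cn^2}$ of the normal transformations with the same eigenvalues as $M_A$ have the **GUS**-property.

**Example.** Fix $\sigma>0$ and let $L=I+\sigma\Gamma$, where the matrix of $\Gamma$ in an orthonormal basis of $\mathcal S^n$ has independent centered Gaussian entries of variance $1/N$. The law of $L$ is invariant under orthogonal conjugation. W.h.p., $\|L\|\le1+3\sigma$ and $\operatorname{Tr}(L^TL)\ge N$. By (F1), the least eigenvalue of $(L+L^T)/2$ tends to $1-\sqrt2\sigma$. So $L$ has the $\mathbf P_2$ and **GUS** properties w.h.p. when $\sigma<1/\sqrt2$, and has neither w.h.p. when $\sigma>1/\sqrt2$.

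**Remark.** The order $n^2$ in Theorem 8 cannot be improved. Let $B:=4\sqrt n\,J$, so that $|B|=4$, and let $L(X):=X+\langle I,X\rangle B$. Then $\|L\|\le5$ and $\operatorname{Tr}(L^TL)\ge N-1$. For $X=I-B/4$ we have $\langle L(X),X\rangle/|X|^2\to-1$. So the hypotheses hold with $\delta=1/30$ for large $n$.

Write $L_U(X)=X+\langle A',X\rangle B'$ with $A':=U(I)$ and $B':=U(B)$. Let $\Pi$ be the metric projection onto the semidefinite cone. The solutions of SDLCP$(L_U,Q)$ correspond bijectively to the fixed points of the real function

$$\chi(u):=\langle A',\Pi(-Q-uB')\rangle .$$

The map $\Pi$ is nonexpansive, $\tau\circ\Pi$ is nondecreasing in the semidefinite order, and $B\succeq0$. Hence, for $u'>u$,

$$\chi(u')-\chi(u)\le\big(|B'-B|+4|A'-I|\big)(u'-u).$$

If $|(A',B')-(I,B)|\le1/10$, then $u-\chi(u)$ is continuous and increases at rate at least $1/2$, so $L_U$ has the **GUS**-property. The orbit of $(I,B)$ under all $U$ is covered by $e^{O(n^2)}$ balls of radius $1/10$ centered on it, and these balls have equal probability. So this event has probability at least $e^{-O(n^2)}$.

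## 6. THE P-PROPERTY

The **P**-property behaves differently.

**THEOREM 10.** *For every $\delta\in(0,1)$ there are $c>0$ and $n_0$ such that the following holds for $n\ge n_0$. Let $L=I+K$, where $\|K\|\le1/\delta$ and $\operatorname{rank}K\le cn^2$. Suppose that*

$$|L(X)+uX|\ge\delta|X|\qquad\text{for all }X\in\mathcal S^n\text{ and }u\ge0. \tag{15}$$

*Then $L_U$ has the **P**-property with probability at least $1-e^{-cn^2}$.*

*Proof.* Fix $0<\lambda<\delta^6/9$. For $B,Z\in\mathcal S^n$ put

$$f(B,Z):=\min\{|Z-(\xi B-B\xi)|:\ \|\xi\|\le3/\lambda\}.$$

This function is Lipschitz with constant $1+6/\lambda$.

First let $B,Z$ be independent GOE matrices, and work in an orthonormal eigenbasis of $B$, with eigenvalues $b_i$. Set $\xi_{ij}:=Z_{ij}/(b_j-b_i)$ if $|b_i-b_j|\ge\lambda$, and $\xi_{ij}:=0$ otherwise. By (F2), applied conditionally on $B$, $\|\xi\|\le3/\lambda$ w.h.p. By (F1), the proportion of pairs $(i,j)$ with $|b_i-b_j|<\lambda$ is at most $2\lambda/\pi+o(1)$ w.h.p. Hence (F3) gives $f(B,Z)\le\sqrt\lambda$ w.h.p.

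Now let $(B,Z)$ be a fixed orthonormal pair. By (F6) and (F4), $f(UB,UZ)\le2\sqrt\lambda$ outside an event of probability $e^{-c'n^2}$, where $c'>0$ depends only on $\lambda$.

Let $\mathcal H:=\operatorname{range}K+\operatorname{range}K^T$, so that $\dim\mathcal H\le2cn^2$. The orthonormal pairs in $\mathcal H$ have a net of mesh $\sqrt\lambda/(1+6/\lambda)$ with at most $e^{C'cn^2}$ points, where $C'$ depends only on $\lambda$. So, if $c$ is small enough, then with probability at least $1-e^{-cn^2}$,

$$f(B,Z)\le3\sqrt\lambda\quad\text{for every orthonormal pair }B,Z\in U\mathcal H. \tag{16}$$

Assume (16), and suppose that $DL_U(D)=L_U(D)D\preceq0$ with $|D|=1$. The matrix $B:=K_U(D)$ lies in $U\mathcal H$ and commutes with $D$. In a common eigenbasis we have $d_i(d_i+b_i)\le0$, and so $d_i^2\le-d_ib_i\le b_i^2$. Thus $1\le-\langle D,B\rangle\le|B|^2$. The number $\alpha:=-\langle D,B\rangle/|B|^2$ therefore satisfies

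$$0<\alpha\le1,\qquad\alpha|B|\ge1/|B|\ge\delta .$$

The projection of $D$ onto $U\mathcal H$ is $-\alpha B+Z$ for some $Z\perp B$. Since $D$ commutes with $B$, it is orthogonal to every $\xi B-B\xi$. So (16) gives $|Z|\le3\sqrt\lambda$.

As $K_U$ vanishes on $(U\mathcal H)^\perp$, we have $B=K_U(-\alpha B+Z)$, that is,

$$\alpha\big(L_U(B)+(1/\alpha-1)B\big)=K_U(Z).$$

By (15), the left-hand side has norm at least $\delta^2$. The right-hand side has norm at most $3\sqrt\lambda/\delta<\delta^2$. This is a contradiction. $\square$

**Example.** Fix $\theta\in(\pi/2,\pi)$. Let $L$ be the rotation through $\theta$ on a two-dimensional subspace of $\mathcal S^n$, and the identity on its orthogonal complement. Then $L$ is orthogonal and Theorem 8 applies. Theorem 10 applies with $\delta=\min\{1/2,\sin\theta\}$. So, with probability at least $1-2e^{-cn^2}$, the normal transformation $L_U$ has the **P**-property but not the **GUS**-property.

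**Remark.** The analog of Theorem 8 for the standard LCP is false. Let $M$ be the rotation through $\theta$ in a uniformly random plane of $R^N$, where $\pi/2<\theta<2\arctan(\pi/2)$. We claim that $M$ is a **P**-matrix w.h.p., so that every LCP$(M,q)$ has a unique solution [2].

Suppose $x\ne0$ and $x_i(Mx)_i\le0$ for all $i$. Put $v:=Mx-x$. Then $x_i=-h_iv_i$ with $0\le h_i\le1$, so we may assume that $v$ is a unit vector. Complete $v$ to an orthonormal basis $v,v'$ of the plane. Since $(e^{i\theta}-1)^{-1}=-\frac12-\frac i2\cot(\theta/2)$ and $\sum_iv_iv_i'=0$, we get

$$\tfrac12\cot(\theta/2)=|x^Tv'|=\Big|\sum_i\big(h_i-\tfrac12\big)v_iv_i'\Big|\le\tfrac12\sum_i|v_iv_i'| .$$

By the law of large numbers and a finite net, $\sum_i|v_iv_i'|\to2/\pi$ in probability, uniformly over the orthonormal bases of the plane. Since $\cot(\theta/2)>2/\pi$, w.h.p. no such $x$ exists.

## 7. CONCLUDING REMARKS

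We have examined the implications (1) for a typical orthogonal conjugate of a transformation on $\mathcal S^n$ with $n$ large. For well-conditioned transformations away from the boundary of monotonicity, strict monotonicity, $\mathbf P_2$, and **GUS** typically coincide, as they always do in the self-adjoint case [6]. The **P**-property can remain typically weaker, even for orthogonal transformations.

Three questions remain open. We do not know whether hypothesis (ii) of Theorem 8 can be omitted. Our proof gives no explicit $c$ or $n_0$, so it does not determine how fast $\delta$ may tend to zero with $n$. Finally, Theorem 10 does not cover the Gaussian model $I+\sigma\Gamma$, and it would be interesting to find the threshold for the **P**-property there.
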